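\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[How many Snell envelopes are needed?]{Time-inconsistent mean-field optimal stopping: How many Snell envelopes are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
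We determine how well Snell envelopes can approximate the value-process $Y$ of a finite horizon optimal stopping problem whose reward depends on the mean of the stopped $d$-dimensional state. The filtration is Brownian, and the reward is bounded and Lipschitz in the mean. A maximum of $n$ Snell envelopes approximates $Y$ at the rate $n^{-1/d}$, and at the rate $n^{-2/(d-1)}$ if $d\ge2$ and the reward is convex in the mean. In the worst case over diffusions, neither rate can be improved with uniformly bounded envelopes, and the second is attained by the variance. In particular, the convergence on which Djehiche and Martini base their limit approach to diffusions fails in general. We also prove that $Y$ has finite $p$-variation for $p>d+1$, and for $p>\max\{2,(d+1)/2\}$ in the convex case. These thresholds are optimal among continuous state processes. Even for a one-dimensional diffusion, $Y$ need not be a semimartingale.
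\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When an optimal stopping problem (OSP) involves the variance of the stopped state $X_\tau$, the reward depends on the stopping rule through $\E[X_\tau]$, and dynamic programming breaks down. Pedersen \cite{Ped11} and Pedersen and Peskir \cite{PP16} solved such problems on an infinite horizon by reducing them to a parametrized family of standard OSPs. Later work on mean-field stopping has mostly followed three routes. One can restore the Bellman equation on a space of measures \cite{TTZ23,CJS26}. One can let the interaction go through the marginal laws of an unstopped process, so that Snell envelopes remain available \cite{DEH23,DDZ21,CP25}. Or one can look for equilibria \cite{YY23}.

Recall that the Snell envelope $\esssup_{\tau\ge t}\E[L_\tau\,|\,\Fc_t]$ of a bounded continuous reward $L$ is the smallest supermartingale above $L$. Conversely, a bounded c\`adl\`ag supermartingale is its own Snell envelope, so we use the two terms interchangeably. Djehiche and Martini \cite{DM23} (see also the corrigendum \cite{DMc}) proposed to carry this theory over to the time-inconsistent value-process
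\begin{equation}\label{Y}
Y_t=\esssup_{\tau\in\Tc_t}\E\big[h(X_\tau,\E[X_\tau])\ind_{\{\tau<T\}}+\xi\ind_{\{\tau=T\}}\,\big|\,\Fc_t\big],
\end{equation}
and to a recursive variant of it. They replace the mean by an empirical mean, obtain $n$ Snell envelopes $Y^{1,n},\dots,Y^{n,n}$, and argue from the convergence of $Y^{1,n}$ to $Y$. They treat Lipschitz rewards and the variance in dimension one, and regard higher dimensions as a routine extension.

We ask how far this approach can go. How close to $Y$ can one get with $n$ Snell envelopes, however they are chosen? How much of their path regularity does $Y$ inherit? We take $X$ with values in $\R^d$, normalize the rewards to lie in $[0,1]$ (Assumption \ref{A}), and consider two classes, each with an exponent $\beta$.
\begin{itemize}
\item[(Lip)] The reward is Lipschitz in the mean. Here $\beta=d$.
\item[(Cvx)] The reward is Lipschitz and convex in the mean, as for the variance of a bounded process. Here $\beta=(d-1)/2$.
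\end{itemize}
The answers are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & worst-case error & $p$-variation & always a\\[-3pt]
 & with $n$ envelopes & threshold & semimartingale\\
\hline
(Lip), $d\ge1$ & $n^{-1/d}$ & $d+1$ & no\\
(Cvx), $d\ge2$ & $n^{-2/(d-1)}$ & $\max\{2,\frac{d+1}2\}$ & no\\
(Cvx), $d=1$ & $0$ for $n\ge2$ & $2$ & yes\\
\hline
\end{tabular}
\end{center}
\medskip

The rates are achieved by a \emph{maximum} of $n$ envelopes (Theorem \ref{upper}), and the variation bounds follow from them (Theorem \ref{pvar}). Our main result, Theorem \ref{lower}, gives the matching lower bounds. It applies to every convex function, $1$-Lipschitz in each variable, of any $n$ supermartingales with values in $[0,1]$, in any larger filtration. This covers a single particle, the empirical mean of the particles and their maximum.

The lower bounds on the rates hold for diffusions, in examples that depend on $n$. The examples for the last two columns use a geometric Brownian motion in the case (Lip) with $d=1$. For $d\ge2$ they use more general continuous processes, and Proposition \ref{ito} explains why. It follows that $Y$ is in general not a limit of Snell envelopes, however small the Lipschitz constants of $h$ are. Thus the convergence used in \cite[Section 4]{DM23}, and stated for the variance in \cite[Section 4.1]{DM23}, does not hold in that generality.

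To our knowledge, neither rates of this kind nor the variation of $Y$ have been studied before. Several of our tools have a history. Freezing the mean is the idea of \cite{Ped11}, and Karnam, Ma and Zhang \cite{KMZ17} write time-inconsistent values as suprema over reachable sets. In the convex case we use a net on a large sphere, as Dudley \cite{Dud74} and Bronshtein and Ivanov \cite{BI75} did to approximate convex bodies. The additional difficulty here is that the set of attainable means moves with time. The cap estimate in the variance example is familiar from random polytopes \cite{SW80}. The step from approximation to variation is a real interpolation argument in the spirit of \cite{PX88,MSZ20}. Finally, the one-dimensional example is guided by the fact that a function of Brownian motion is a semimartingale only if it is a difference of convex functions \cite{CJPS80}.

Our results concern the process \eqref{Y} on $(0,T)$. We make no claim about the recursive problem of \cite{DM23}, about optimal stopping times, or about the cost of computing the single number $Y_0$.

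Section \ref{sec-form} represents $Y$ through standard OSPs. Section \ref{sec-conv} states the main results, proves the upper bounds and reduces the lower bounds to three constructions. These are carried out in Section \ref{sec-lip} for Lipschitz rewards and in Section \ref{sec-var} for the variance. The appendix contains two auxiliary lemmas.

\subsection*{Notation.}
We fix $T>0$ and a one-dimensional Brownian motion $(W_t)_{t\ge0}$ with augmented filtration $\F=\{\Fc_t\}$.
\begin{itemize}
\item $\Tc_t$ denotes the $[t,T]$-valued $\F$-stopping times.
\item $\B$ is the closed unit ball of $\R^d$, and $\mathbf e$ is the first coordinate vector.
\item For $p\ge1$, $\|y\|_p:=\sup(\sum_i|y_{u_{i+1}}-y_{u_i}|^p)^{1/p}$, where the supremum runs over the partitions of $[0,T]$.
\item A \emph{diffusion} is the solution of $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ with deterministic $X_0$. The coefficients are Borel, and are Lipschitz in $x$ and bounded at $x=0$ uniformly in $t$. As in \cite{DM23}, the size of their Lipschitz constants is not restricted.
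\end{itemize}

\section{Optimal stopping with a mean-dependent reward}\label{sec-form}

Throughout, the data of \eqref{Y} satisfy the following conditions.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[(i)] $X$ is a continuous adapted process in $\R^d$ with $\E[\sup_t|X_t|^2]<\infty$, and $\E[X_\tau]\in\B$ for all $\tau\in\Tc_0$.
\item[(ii)] $h$ is continuous on $\R^d\times\B$. Almost surely, for all $t$, the map $h(X_t,\cdot)$ is $1$-Lipschitz from $\B$ to $[0,1]$.
\item[(iii)] $\xi$ is $\Fc_T$-measurable with values in $[0,1]$.
\end{itemize}
\end{assumption}

This is the class (Lip). The class (Cvx) is the subclass in which every $h(X_t,\cdot)$ is convex. It contains the \emph{variance problem}, for which $h(x,m)=\frac14|x-m|^2$ and $|X|\le1$.

\subsection{A representation of the value-process}

For $m\in\B$, let $V^m$ be the Snell envelope of the continuous process
\[
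L^m_t:=h(X_t,m)\vee\E[\xi\,|\,\Fc_t].
\]
It is a $[0,1]$-valued supermartingale, and it is continuous because the filtration is Brownian \cite[Appendix D]{KS98}. Since $|V^m-V^{m'}|\le|m-m'|$, we may choose $V$ jointly continuous in $(t,m)$. In the case (Cvx), $V^m_t$ is convex in $m$.

For $t<T$ we have
\begin{equation}\label{V}
V^m_t=\esssup_{\tau\in\Tc_t}\E[R^m_\tau\,|\,\Fc_t],\qquad R^m_\tau:=h(X_\tau,m)\ind_{\{\tau<T\}}+\xi\ind_{\{\tau=T\}}.
\end{equation}
Indeed, $R^m\le L^m$. Conversely, let $\tau\in\Tc_t$ and $t<s<T$. Put $\tau'=\tau\wedge s$ if $L^m_{\tau\wedge s}=h(X_{\tau\wedge s},m)$, and $\tau'=T$ otherwise. Then $\E[R^m_{\tau'}|\Fc_t]=\E[L^m_{\tau\wedge s}|\Fc_t]$, and we let $s\uparrow T$.

Let $I_t$ be the closure of $\{\E[X_\tau]:\tau\in\Tc_t\}$. These compact subsets of $\B$ decrease with $t$. Comparing $\tau$ with $\tau\vee t$ shows that they are continuous in $t$ for the Hausdorff distance.

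\begin{proposition}\label{rep}
Under Assumption \ref{A}, for every $t\in(0,T)$,
\begin{equation}\label{max}
Y_t=\max_{m\in I_t}V^m_t\quad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
The inequality $\le$ follows from \eqref{V} with $m=\E[X_\tau]$.

For the converse, let $\tau,\rho\in\Tc_t$ and $m=\E[X_\rho]$. As $t>0$, we can partition $\Omega$ into events $A_1,\dots,A_N\in\Fc_t$ of probability $1/N$. The stopping time $\tau_i=\tau\ind_{A_i}+\rho\ind_{A_i^c}$ satisfies $|\E[X_{\tau_i}]-m|\le CN^{-1/2}$ by the Cauchy--Schwarz inequality. Using it in \eqref{Y}, we get
\[
Y_t\ge\E[R^m_\tau\,|\,\Fc_t]-CN^{-1/2}\quad\text{on }A_i.
\]
This holds for every $i$, hence almost surely. Let $N\to\infty$, take the essential supremum over $\tau$, and let $m$ run over a countable dense set of attainable means.
\end{proof}

From now on, $Y$ denotes the continuous process on $[0,T]$ given by the right-hand side of \eqref{max}. It is a version of \eqref{Y} on $(0,T)$, extended to the endpoints by continuity.

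\section{Convergence results}\label{sec-conv}

\subsection{Approximation by $n$ Snell envelopes}

\begin{theorem}\label{upper}
Let Assumption \ref{A} hold. Consider the case (Lip) with $d\ge1$, or the case (Cvx) with $d\ge2$. For every $n\ge1$ there are continuous $[0,1]$-valued $\F$-supermartingales $U^1,\dots,U^n$ such that
\[
\sup_{t\in[0,T]}\big|Y_t-\max_{j\le n}U^j_t\big|\le C_d\,n^{-1/\beta}\quad\text{a.s.}
\]
In the case (Cvx) with $d=1$, $Y$ is exactly the maximum of two such supermartingales, and is therefore a semimartingale.
\end{theorem}

\begin{proof}
For given $(t,\omega)$, we write $m^*$ for a maximizer in \eqref{max}.

\emph{The case (Lip).} Choose $m_1,\dots,m_n\in\B$ such that every point of $\B$ is within $r:=C_dn^{-1/d}$ of one of them. Let $\chi$ be continuous and nonincreasing, with $\chi=1$ on $[0,r]$ and $\chi=0$ on $[2r,\infty)$. Set
\[
U^j_t:=\chi\big(\dist(m_j,I_t)\big)\,V^{m_j}_t .
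\]
The first factor is deterministic, continuous and nonincreasing in $t$, so $U^j$ is a continuous supermartingale. The Lipschitz property of $V$ gives $U^j\le Y+2r$ for all $j$. It also gives $U^j_t\ge Y_t-r$ when $|m_j-m^*|\le r$.

\emph{The case (Cvx).} Choose $z_1,\dots,z_n$ on the sphere $\{|z|=2\}$ such that every point of this sphere is within $\eta$ of one of them. We can take $\eta=C_dn^{-1/(d-1)}$ if $d\ge2$, and $\eta=0$ if $d=1$ and $n=2$. Set
\[
\pi^j_t(m):=\big(|m-z_j|-\dist(z_j,I_t)\big)^+,\qquad U^j_t:=\min_{m\in\B}\big\{V^m_t+\pi^j_t(m)\big\}.
\]
Since $I_t$ shrinks, $\pi^j_t(m)$ is nonincreasing in $t$. Thus $U^j$ is continuous and is the infimum of countably many nonnegative supermartingales, so it is a supermartingale. Taking for $m$ a point of $I_t$ nearest to $z_j$ gives $U^j\le Y$. It remains to prove that $\max_jU^j\ge Y-\eta^2/2$.

The function $m\mapsto V^m_t$ has a convex $1$-Lipschitz extension to $\R^d$. Hence there are $\alpha\in[0,1]$ and a unit vector $u$ such that
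\begin{equation}\label{subgrad}
V^m_t\ge Y_t+\alpha\langle u,m-m^*\rangle,\qquad m\in\B.
\end{equation}
Choose $\lambda\ge1$ with $|m^*+\lambda u|=2$. Then choose $j$ such that $w:=z_j-m^*$ satisfies $|w-\lambda u|\le\eta$. We have
\[
|w|-\langle u,w\rangle=\frac{|w-\lambda u|^2-(|w|-\lambda)^2}{2\lambda}\le\frac{\eta^2}{2}.
\]
Since $m^*\in I_t$, we also have $|m-z_j|\le|w|+\pi^j_t(m)$. Therefore
\[
\langle u,m-m^*\rangle\ge\langle u,w\rangle-|m-z_j|\ge-\frac{\eta^2}{2}-\pi^j_t(m).
\]
By \eqref{subgrad}, $V^m_t+\pi^j_t(m)\ge Y_t-\eta^2/2$ for every $m\in\B$.
\end{proof}

\subsection{Variation of the value-process}

The next bound holds however rough the paths of $X$ are.

\begin{theorem}\label{pvar}
Under Assumption \ref{A}, in both cases (Lip) and (Cvx),
\[
\E\big[\|Y\|_p\big]\le C_{d,p}\qquad\text{for every }p>\max\{2,1+\beta\}.
\]
\end{theorem}

\begin{proof}
Let $U^1,\dots,U^n$ be continuous $[0,1]$-valued supermartingales. Let $A$ be the sum of their increasing Doob--Meyer parts, so that $\E[A_T]\le n$. Each $U^j+A$ is a submartingale. Hence so is $\max_jU^j+A$, and its compensator has expectation at most $n+1$. Thus $\max_jU^j$ is a continuous semimartingale whose finite variation part has expected total variation at most $2n+1$.

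Now use Theorem \ref{upper} with $n=2\lceil2^{\beta k}\rceil$, $k\ge0$, and apply Lemma \ref{interp} of the appendix.
\end{proof}

For a fixed It\^o process, the dimension does not affect the threshold.

\begin{proposition}\label{ito}
Let Assumption \ref{A} hold, and let $dX_t=b_tdt+\sigma_tdW_t$ with $b$ and $\sigma$ bounded.
\begin{itemize}
\item[(1)] If $h$ is $C^2$ in $x$, and $\nabla_xh(X_t,m)$ and $\nabla_x^2h(X_t,m)$ are uniformly bounded, then $Y$ is a semimartingale. This covers the variance problem.
\item[(2)] If $h$ is Lipschitz on $\R^d\times\B$, then $\E[\|Y\|_p]<\infty$ for all $p>2$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) Let $\kappa\ge1$ bound the derivatives. By It\^o's formula, $h(X_t,m)+C\kappa t$ is a submartingale, and hence so is $L^m_t+C\kappa t$. For $s<t$, replacing $\tau\in\Tc_s$ by $\tau\vee t$ gives
\[
V^m_s\le\E[V^m_t\,|\,\Fc_s]+C\kappa(t-s).
\]
The same replacement shows that each point of $I_s$ is within $C(t-s)$ of $I_t$. So $Y_t+C'\kappa t$ is a submartingale, and the finite variation part of $Y$ has expected total variation $O(\kappa)$.

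(2) Mollify $h$ in $x$ at scale $2^{-k}$. This changes \eqref{max} by $O(2^{-k})$, and the argument of (1) applies with $\kappa=O(2^k)$. Lemma \ref{interp} with $\beta=1$ gives the claim.
\end{proof}

\subsection{Optimality of the exponents}

For the lower bounds we allow more approximations and use a weaker norm than in Theorem \ref{upper}. Set
\begin{equation}\label{en}
e_n(Y):=\inf_{\Phi,\,U}\ \sup_{\tau\in\Tc_0,\ 0<\tau<T}\E\big[|Y_\tau-\Phi(U^1_\tau,\dots,U^n_\tau)|\big].
\end{equation}
Here $\Phi:[0,1]^n\to\R$ is convex and $1$-Lipschitz in each variable. The $U^j$ are c\`adl\`ag $[0,1]$-valued supermartingales in a common filtration $\{\mathcal G_t\}$ containing $\F$, possibly on an extension of the probability space.

\begin{theorem}\label{lower}
Consider the case (Lip) with $d\ge1$, or the case (Cvx) with $d\ge2$.
\begin{itemize}
\item[(1)] There is $c_d>0$ such that, for every $n\ge1$, the class contains a problem in which $X$ is a diffusion and
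\[
e_n(Y)\ge c_d\,n^{-1/\beta}.
\]
\item[(2)] The class contains a single problem with the following three properties:
\begin{itemize}
\item[(a)] $e_n(Y)=n^{-1/\beta+o(1)}$ as $n\to\infty$;
\item[(b)] with probability at least $1/8$, $\|Y\|_p=\infty$ for all $p\in[1,1+\beta)$;
\item[(c)] $Y$ is not a semimartingale.
\end{itemize}
Here $X$ is a diffusion if $d=1$, and a bounded continuous process if $d\ge2$.
\end{itemize}
All these problems have $\xi=0$. In the case (Lip), $h$ is $1$-Lipschitz in each of its two variables. In the case (Cvx), they are variance problems.
\end{theorem}

The number $2$ in Theorem \ref{pvar} cannot be lowered either. The variance problem with $X=0$ and $\xi=\ind_{\{W_T>0\}}$ has a nonconstant continuous martingale as its value-process.

The proof of Theorem \ref{lower} compares the downward moves of $Y$ with those that $n$ supermartingales can make.

\begin{definition}
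We say that $Y$ has \emph{$M$ descents of size $\delta$} if there are $\F$-stopping times $T/3\le\sigma_1\le\tau_1\le\dots\le\sigma_M\le\tau_M\le2T/3$ such that, for every $i$,
\[
Y_{\sigma_i}\ge Y_{\tau_i}\ \text{ a.s.}\qquad\text{and}\qquad\P(Y_{\sigma_i}-Y_{\tau_i}\ge\delta)\ge\tfrac14 .
\]
\end{definition}

\begin{lemma}\label{budget}
If $Y$ has $M$ descents of size $\delta$ and $n\le M\delta/8$, then $e_n(Y)\ge\delta/16$.
\end{lemma}

\begin{proof}
Take $\Phi$ and $U=(U^1,\dots,U^n)$ as in \eqref{en}, and let $e$ be their error. By Jensen's inequality and optional sampling,
\[
\E[\Phi(U_{\tau_i})\,|\,\mathcal G_{\sigma_i}]\ge\Phi\big(\E[U_{\tau_i}\,|\,\mathcal G_{\sigma_i}]\big)\ge\Phi(U_{\sigma_i})-\sum_{j=1}^n\big(U^j_{\sigma_i}-\E[U^j_{\tau_i}\,|\,\mathcal G_{\sigma_i}]\big).
\]
Moreover, $\sum_i\E[U^j_{\sigma_i}-U^j_{\tau_i}]\le\E[U^j_{\sigma_1}-U^j_{\tau_M}]\le1$ for each $j$. Hence
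\[
\frac{M\delta}4\le\sum_{i=1}^M\E[Y_{\sigma_i}-Y_{\tau_i}]\le n+2Me.\qedhere
\]
\end{proof}

The following proposition is proved in Sections \ref{sec-lip1}, \ref{sec-lipd} and \ref{sec-vard}.

\begin{proposition}\label{master}
In each case of Theorem \ref{lower}, there are constants $c>0$ and $K_0\in\mathbb N$, depending only on $d$, with the following property. Given integers $K_k\ge K_0$, $k\ge1$, the class contains a problem for which, for every $k$, $Y$ has $M_k$ descents of size $\delta_k$, where
\[
M_k\ge c\,K_k^{1+\beta},\qquad\delta_k=c\,16^{-k}/K_k .
\]
Its data $h$ and $\xi$ are as in Theorem \ref{lower}. Moreover, $X$ is a diffusion if $d=1$, and $|X|\le1/2$ if $d\ge2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{lower}]
(1) Take $K_1=K_0\vee\lceil(128n/c^2)^{1/\beta}\rceil$ and any $K_2,K_3,\dots$. Then $M_1\delta_1\ge8n$, so Lemma \ref{budget} gives $e_n(Y)\ge\delta_1/16\ge2c_dn^{-1/\beta}$ for a suitable $c_d>0$. If $d=1$, we are done.

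If $d\ge2$, Lemma \ref{diffusion} of the appendix provides a $\B$-valued diffusion $X'$ for which $D:=\sup_t|X_t-X'_t|$ has arbitrarily small expectation. The data $(X',h,0)$ belong to the same class. Let $Y'$ be their value-process. Since $h$ is $1$-Lipschitz in each variable on $\B\times\B$, \eqref{Y} and path continuity give
\[
|Y_t-Y'_t|\le\E[D\,|\,\Fc_t]+\E[D]\quad\text{for all $t$, a.s.}
\]
Thus $e_n(Y')\ge e_n(Y)-2\E[D]\ge c_dn^{-1/\beta}$ when $\E[D]$ is small enough.

(2) Take $K_k=K_02^{k^2}$. The numbers $n_k:=c^216^{-k}K_k^\beta/8$ satisfy
\[
n_k\le M_k\delta_k/8,\qquad n_k=2^{(\beta+o(1))k^2},\qquad\delta_k=2^{-(1+o(1))k^2}.
\]
Given a large $n$, apply Lemma \ref{budget} with the least $k$ such that $n_k\ge n$. This gives $e_n(Y)\ge n^{-1/\beta+o(1)}$, and (a) follows from Theorem \ref{upper}.

Let $N_k$ count the $i\le M_k$ for which $Y_{\sigma_i}-Y_{\tau_i}\ge\delta_k$ in the $k$-th family of descents. Since $N_k\le M_k$ and $\E[N_k]\ge M_k/4$, the event $G_k:=\{N_k\ge M_k/8\}$ has probability at least $1/8$. So does $\limsup_kG_k$. On $G_k$ we have $\|Y\|_p^p\ge M_k\delta_k^p/8$, which tends to infinity if $p<1+\beta$. This proves (b).

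Finally, the simple predictable process $H^k=\sum_i\ind_{(\sigma_i,\tau_i]}$ is bounded by $1$, and $|\int H^kdY|\ge M_k\delta_k/8\to\infty$ on $G_k$. For a semimartingale, such integrals are bounded in probability \cite[Chapter II]{Pro04}. This proves (c).
\end{proof}

Multiplying $h$ by $\gamma\in(0,1]$ multiplies $Y$ and the sizes of its descents by $\gamma$. Hence the theorem remains true for arbitrarily small Lipschitz constants, with $c_d$ depending on $\gamma$.

\section{Optimal stopping with a Lipschitz reward}\label{sec-lip}

By Brownian scaling we may take $T=3$ in all the examples. We always take $\xi=0$, so that $L^m=h(X,m)$.

\subsection{A one-dimensional diffusion}\label{sec-lip1}

Let $X_0=1/2$ and
\[
dX_t=\nu X_t\ind_{\{1<t\le2\}}\,dW_t-(\log2)X_t\ind_{\{t>2\}}\,dt .
\]
On $[1,2]$, $X$ agrees with the martingale
\[
\widetilde X_t=\tfrac12\exp\big(\nu(W_t-W_1)-\nu^2(t-1)/2\big),\qquad t\ge1,
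\]
which tends to $0$. We fix $\nu$ so large that the time $H$ at which $\widetilde X$ first hits $1/4$ satisfies $\P(H\le2)\ge7/8$. The process $X$ is a positive supermartingale whose mean falls from $1/2$ to $1/4$ during $[2,3]$. Hence $I_t=[\frac14,\frac12]$ for $t\le2$.

Let $f:\R\to[0,\frac14]$ be nondecreasing and $1$-Lipschitz, and set
\[
h(x,m):=\tfrac12\big(1+f(m)-(m-x)^+\big).
\]
Assumption \ref{A} holds, and $h$ is $1$-Lipschitz in each variable. Since $h(\cdot,m)$ is concave and nondecreasing, $h(X,m)$ is a supermartingale, so $V^m=h(X,m)$. The function $h(x,\cdot)$ is maximal at $m=x$. Therefore
\begin{equation}\label{Yf}
Y_t=\tfrac12\big(1+f(X_t)\big)\qquad\text{whenever }t\le2\text{ and }X_t\in[\tfrac14,\tfrac12].
\end{equation}

\begin{proof}[Proof of Proposition \ref{master} in the case (Lip), $d=1$]
Take $K_0=4$, and put
\[
a_k=4^{-k}/3,\qquad z_k=\tfrac12-2a_k,\qquad\eps_k=a_k/K_k.
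\]
The intervals $J_k=[z_k-a_k,z_k+a_k]$ are disjoint and lie in $[\frac14,\frac12]$. Define $f$ by $f(0)=0$, by
\[
f'=1\ \text{ on }\ \bigcup_{k\ge1}\bigcup_{l\in\mathbb Z}J_k\cap\big(z_k+2l\eps_k,\,z_k+(2l+1)\eps_k\big),
\]
and by $f'=0$ elsewhere.

Fix $k$. Let $\theta_0$ be the first time $\widetilde X$ hits $z_k$. Let $\theta_{l+1}$ be the first time after $\theta_l$ at which $|\widetilde X-\widetilde X_{\theta_l}|=\eps_k$. Then $(\widetilde X_{\theta_l}-z_k)/\eps_k$ is a simple symmetric random walk up to the step $\ell$ at which it reaches $\pm K_k$, and $\theta_\ell\le H$. With $M_k=\lfloor K_k^2/16\rfloor$, Kolmogorov's inequality gives $\P(\ell\le2M_k)\le1/8$. For $i\le M_k$, set
\[
\sigma_i=\theta_{(2i-1)\wedge\ell}\wedge2,\qquad\tau_i=\theta_{(2i)\wedge\ell}\wedge2 .
\]
If $\sigma_i<\tau_i$, the walk is at an odd interior site at time $\sigma_i$. So $f$ has slope $1$ on $[X_{\sigma_i}-\eps_k,X_{\sigma_i}]$ and slope $0$ on $[X_{\sigma_i},X_{\sigma_i}+\eps_k]$. By \eqref{Yf},
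\[
Y_{\sigma_i}-Y_{\tau_i}=\tfrac12(X_{\sigma_i}-X_{\tau_i})^+\ge0 .
\]
This equals $\eps_k/2$ if $\ell\ge2i$, step $2i$ goes down and $H\le2$. That event has probability at least $\frac78\cdot\frac12-\frac18>\frac14$. Hence $Y$ has $M_k$ descents of size $\eps_k/2=4^{-k}/(6K_k)$.
\end{proof}

\subsection{Higher dimensions}\label{sec-lipd}

Here and in Section \ref{sec-vard}, $X$ is built as follows. Fix times $1=T_1<T_2<\cdots\uparrow2$, and call $[T_k,T_{k+1}]$ \emph{stage $k$}. For an integer $M$ depending on $k$, divide the stage by deterministic times
\begin{equation}\label{slots}
T_k=t_0<s_1<t_1<\dots<s_M<t_M=T_{k+1}.
\end{equation}
On $[t_{i-1},s_i]$, $X$ waits at $0$. A \emph{mark} $\zeta_i$ with a prescribed law is then read off as a Borel function of $W_{s_i}-W_{t_{i-1}}$. On $[s_i,t_i]$, $X$ runs along a loop from $0$ to $0$ that is determined by $\zeta_1,\dots,\zeta_i$. The loops shrink to $0$ as $k\to\infty$, so $X$ is continuous at time $2$. Finally, $X=0$ on $[0,1]$, and $X$ follows a deterministic loop on $[2,3]$.

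In the next example, each loop offers a small bonus which only a few values of $m$ can collect. For a fixed $m$, waiting for the bonus is risky, because the offers may end. The maximum over $m$ collects it every time.

\begin{proof}[Proof of Proposition \ref{master} in the case (Lip), $d\ge2$]
Put $a_k=4^{-k}/(2d)$ and $\eps_k=a_k/(2K_k)$. Divide the cube
\[
Q_k=[2a_k,4a_k]\times[0,2a_k]^{d-1}\subset\tfrac12\B
\]
into $K_k^d$ cubes of side $4\eps_k$, with centres $z_{k,j}$. The functions $\psi_{k,j}(x)=(\eps_k-|x-z_{k,j}|)^+$ are supported on pairwise disjoint balls. Let $\phi$ be the continuous function equal to $0$ on $(-\infty,0]$, to $a_k$ on $[2a_k,4a_k]$ and to $a_1$ on $[4a_1,\infty)$, and affine on the remaining intervals, where its slope is $3/4$. Define
\[
h(x,m):=\phi(x_1)+\sum_{k,j}\min\{\psi_{k,j}(x),\psi_{k,j}(-m)\}.
\]
If either variable is fixed, at most one term of the sum is not identically zero. Also, $\phi(x_1)$ is constant on each ball. So $h$ is $1$-Lipschitz in each variable. It takes values in $[0,1]$ and vanishes when $x_1\le0$.

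On $[2,3]$, let $X$ follow a loop in $\frac12\B\cap\{x_1\le0\}$ through all the points $-z_{k,j}$. This is possible because they form a sequence converging to $0$. The reward vanishes along this loop, and
\begin{equation}\label{inI}
-z_{k,j}\in I_t\qquad\text{for all }t\le2 .
\end{equation}

Fix $k$ and drop it from the notation. Let $N=K^d$ and $M=Na/\eps=2K^{d+1}$. Let $\zeta_i=0$ with probability $1/M$, and otherwise let $\zeta_i$ be uniform on $\{1,\dots,N\}$. The event $A_i=\{\zeta_1\ne0,\dots,\zeta_i\ne0\}$ has probability at least $(1-1/M)^M\ge1/4$.

Outside $A_i$, $X$ stays at $0$ during $[s_i,t_i]$. On $A_i$, it travels to $z_{\zeta_i}$ and returns the same way. It goes along the first axis to $Q_k$, then along edges of the small cubes, and then along a half-diagonal of the cube centred at $z_{\zeta_i}$. Since $d\ge2$, this path meets only the ball centred at $z_{\zeta_i}$. Stopping at that centre and using \eqref{inI}, we get
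\begin{equation}\label{high}
Y_{s_i}\ge a+\eps\quad\text{on }A_i .
\end{equation}

We claim that, for every $m\in\B$ and $0\le i\le M$,
\begin{equation}\label{low}
V^m_{t_i}\le v:=a+\eps/2 .
\end{equation}
Choose $j^*$ such that $\psi_j(-m)=0$ for all $j\ne j^*$. During the stage, $h(X,m)\le a+\eps$ on the loops to $z_{j^*}$, and $h(X,m)\le a$ at all other times. After the stage, $h(X,m)\le a_{k+1}+\eps_{k+1}\le a/2$. In particular, \eqref{low} holds for $i=M$.

If \eqref{low} holds for some $i\ge1$, then
\[
V^m_{s_i}\le\frac a2\,\ind_{\{\zeta_i=0\}}+(a+\eps)\ind_{\{\zeta_i=j^*\}}+v\,\ind_{\{\zeta_i\notin\{0,j^*\}\}} .
\]
The reward is zero on $[t_{i-1},s_i]$, and $\zeta_i$ is independent of $\Fc_{t_{i-1}}$. Hence
\[
V^m_{t_{i-1}}=\E[V^m_{s_i}\,|\,\Fc_{t_{i-1}}]\le v-\frac{a}{2M}+\frac{\eps}{2N}=v .
\]
This proves \eqref{low} by backward induction, so $Y_{t_i}\le a+\eps/2$.

Take $\tau_i=t_i$, and take $\sigma_i=s_i$ on $A_i$ and $\sigma_i=t_i$ elsewhere. By \eqref{high}, $Y$ has $2K_k^{d+1}$ descents of size $\eps_k/2=4^{-k}/(8dK_k)$.
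\end{proof}

\section{Optimal stopping of the variance}\label{sec-var}

In this section $h(x,m)=\frac14|x-m|^2$, $\xi=0$ and $T=3$.

\subsection{Dimension at least two}\label{sec-vard}

The state now makes excursions of slowly decreasing length in random directions.

\begin{proof}[Proof of Proposition \ref{master} in the case (Cvx)]
We use the scheme \eqref{slots} with marks uniform on the unit sphere, and with $X=0$ on $[2,3]$. For such a mark $\zeta$ and any unit vector $\theta$,
\begin{equation}\label{cap}
\E[\langle\zeta,\theta\rangle^+]=\mu_d>0,\qquad\P(\langle\zeta,\theta\rangle>1-\eta)\le b_d\,\eta^{(d-1)/2}\quad(0<\eta\le1),
\end{equation}
where $\mu_d$ and $b_d$ depend only on $d$. In stage $k$, put
\[
a=4^{-k},\qquad K=K_k,\qquad M=\Big\lfloor\frac{K^{(d+1)/2}}{2b_d}\Big\rfloor,\qquad r_i=a\Big(2-\frac iM\Big).
\]
We choose $K_0\ge2$ so large that $M\ge2$. On $[s_i,t_i]$, $X$ moves at constant speed along the segment from $0$ to $r_i\zeta_i$ and back. Thus $|X|\le1/2$ at all times, $|X|\le r_i$ after $t_i$, and $|X|\le a/2$ after the stage.

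Let $S^\theta$ be the Snell envelope of $\langle X,\theta\rangle$. We claim that $S^\theta_{t_i}$ is a constant $\rho_i\ge0$ which does not depend on the unit vector $\theta$. If only finitely many stages are kept, this follows by backward induction from the value $0$ after the last loop, because
\[
S^\theta_{t_{i-1}}=\E\big[\max\{r_i\langle\zeta_i,\theta\rangle,\rho_i\}\big]
\]
and the law of $\zeta_i$ is rotation invariant. The truncated processes converge uniformly to $X$, so the claim holds for $X$.

It follows that $|\E[X_\tau|\Fc_{t_i}]|\le\rho_i$ for all $\tau\in\Tc_{t_i}$. In particular $I_{t_i}\subset\rho_i\B$. Moreover, $\max_{m\in I_{t_i}}\langle m,\theta\rangle=\rho_i$ for every $\theta$, so $I_{t_i}$ contains the sphere of radius $\rho_i$. Expanding $|X_\tau-m|^2$ gives
\[
4Y_{t_i}\le r_i^2+3\rho_i^2 .
\]
At time $s_i$ the mark is known, so $4V^m_{s_i}\ge|r_i\zeta_i-m|^2$ simultaneously for all $m$. The choice $m=-\rho_i\zeta_i\in I_{t_i}\subset I_{s_i}$ gives $4Y_{s_i}\ge(r_i+\rho_i)^2$. Therefore
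\begin{equation}\label{drop}
Y_{s_i}-Y_{t_i}\ge\tfrac12\rho_i(r_i-\rho_i)\quad\text{a.s.}
\end{equation}

We bound the two factors for $1\le i<M$. Using only the next loop, we get $\rho_i\ge\mu_dr_{i+1}\ge\mu_da$.

For the second factor, note that $\langle X,\theta\rangle\le r_i$ after $t_i$. Since $r_i-a/K\ge a/2$, the level $r_i-a/K$ can be exceeded after $t_i$ only during a loop $l$ of the present stage. Such a loop must satisfy
\[
0<l-i<M/K\qquad\text{and}\qquad\langle\zeta_l,\theta\rangle>1-1/K .
\]
By \eqref{cap}, one exists with probability at most $Mb_dK^{-(d+1)/2}\le1/2$. Hence
\[
\rho_i\le\E\Big[\sup_{t\ge t_i}\langle X_t,\theta\rangle\Big]\le r_i-\frac a{2K}.
\]
By \eqref{drop}, the deterministic times $\sigma_i=s_i$ and $\tau_i=t_i$ give $M-1$ descents of size $\mu_d16^{-k}/(4K_k)$. As $1+\beta=(d+1)/2$, the proof is complete.
\end{proof}

\subsection{Dimension one}

By Theorem \ref{upper}, the maximum of two Snell envelopes represents $Y$ exactly. A single envelope does not suffice, even in the limit.

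\begin{proposition}
Let $X_0=0$ and
\[
dX_t=(1-X_t^2)^+\ind_{\{t\le1\}}\,dW_t-X_t\ind_{\{t>1\}}\,dt.
\]
For the variance problem of this diffusion with $\xi=0$, we have $\E[Y_t]<\E[Y_1]$ for all small $t>0$. Hence no sequence of supermartingales converges to $Y$ in $L^1$ at every time of $(0,T)$.
\end{proposition}

\begin{proof}
The process $X$ has a symmetric law and values in $[-1,1]$. On $[0,1]$ it is a martingale, and $(X-m)^2$ is a submartingale. So $I_t=I_1$ and $V^m_t=\E[V^m_1|\Fc_t]$ for $t\le1$.

The set $I_1$ is symmetric. Its largest element $\rho$ is positive, as one sees by stopping at time $1$ if $X_1>0$ and at time $T$ otherwise. After time $1$, $X$ moves towards $0$ without changing sign. Hence $4Y_1=(|X_1|+\rho)^2$.

For $m\in I_1$, the event $\{X_1\ne0,\ mX_1\ge0\}$ has positive probability. On it, $4V^m_1\le(|X_1|\vee\rho)^2<4Y_1$. Since $V^m_1\le Y_1$ everywhere, we conclude that
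\[
\lim_{t\downarrow0}\E[Y_t]=\max_{m\in I_1}\E[V^m_1]<\E[Y_1].\qedhere
\]
\end{proof}

\section{Appendix}

The first lemma relies on L\'epingle's inequality \cite{Lep76}: for every continuous local martingale $N$ and every $q>2$, $\E[\|N\|_q^2]\le C_q\E[\langle N\rangle_T]$.

\begin{lemma}\label{interp}
Let $Y$ be a $[0,1]$-valued process and let $\beta\ge0$. Suppose that, for each $k\ge0$, there is a continuous semimartingale $Z^k$ with $|Y-Z^k|\le C_02^{-k}$, whose finite variation part has expected total variation at most $C_02^{\beta k}$. Then $\E[\|Y\|_p]\le C(C_0,\beta,p)$ for all $p>\max\{2,1+\beta\}$.
\end{lemma}

\begin{proof}
Choose $q\in(2,p)$ with $q(1+\beta)<2p$. Put $Z^{-1}=0$, $D^k=Z^k-Z^{k-1}$ and $\eps=2^{-k}$. Let $D^k=D^k_0+N+A$ be the canonical decomposition. Then $|D^k|\le C\eps$ and $\E[\|A\|_1]\le C\eps^{-\beta}$. It\^o's formula for $(D^k)^2$ and localization give
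\[
\E[\langle N\rangle_T]\le C\eps^2+C\eps\,\E[\|A\|_1]\le C\eps^{1-\beta}.
\]
Over any time interval, the increments satisfy $|\Delta D^k|\le C\eps$ and $|\Delta D^k|\le2\max\{|\Delta N|,|\Delta A|\}$. Hence
\[
|\Delta D^k|^p\le C\eps^{p-q}|\Delta N|^q+C\eps^{p-1}|\Delta A| .
\]
Sum over a partition and take the supremum and the $p$-th root. The inequalities of Jensen and L\'epingle then give
\begin{align*}
\E[\|D^k\|_p]&\le C\eps^{1-q/p}\,\E[\|N\|_q]^{q/p}+C\eps^{1-1/p}\,\E[\|A\|_1]^{1/p}\\
&\le C\eps^{1-q(1+\beta)/(2p)}+C\eps^{1-(1+\beta)/p}.
\end{align*}
Both exponents are positive, so these bounds are summable in $k$. Since $Y=\sum_kD^k$ uniformly, we have $\|Y\|_p\le\sum_k\|D^k\|_p$.
\end{proof}

The second lemma uses the room available in dimension $d\ge2$ to store the past marks in the current position.

\begin{lemma}\label{diffusion}
Let $d\ge2$, and let $X$ be the process of Section \ref{sec-lipd} or of Section \ref{sec-vard}. There are $\B$-valued diffusions $X'$ for which $\E[\sup_t|X_t-X'_t|]$ is arbitrarily small.
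\end{lemma}

\begin{proof}
We first simplify $X$. Keep only finitely many stages, approximate the marks in probability by step functions of the Brownian increments, and smooth the loops. Each step changes $X$ arbitrarily little in the required sense. We may therefore assume the following structure.
\begin{itemize}
\item There are times $0=t_0<s_1<\dots<s_L<t_L=T$ and a finite partition of $\R$ into intervals.
\item The letter $w_i$ labels the interval that contains $W_{s_i}-W_{t_{i-1}}$.
\item $X=0$ on $[t_{i-1},s_i]$. On $[s_i,t_i]$, $X$ follows a smooth loop $\gamma_{w_1\cdots w_i}$ in $\frac12\B$.
\end{itemize}

Fix $\eta\in(0,1/8)$. Choose $R$ such that $G=\{\sup_{t\le T}|W_t|<R/2\}$ has probability at least $1-\eta$. Let $J_l$ be the interior of the $l$-th interval intersected with $(-R,R)$, and ignore the letters $l$ for which it is empty. To each word $w$ of length at most $L$, assign a point $p_w$ with $|p_w|<\eta$. We require that $p_\emptyset=0$ and that the second coordinates of these points are distinct. Choose $u_i\in(s_i,t_i)$ such that all the loops stay in $\eta\B$ during $[s_i,u_i]$.

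We set $X'_0=0$ and define the coefficients on $[t_{i-1},t_i]$ in three phases. Below, $w$ runs over the words of length $i-1$, and $\lambda>0$ is a parameter.

\emph{On $[t_{i-1},s_i)$}, let $b=0$. Let $\sigma$ be smooth, supported in $\B$ and equal to $(\eta/R)\mathbf e$ on $\frac12\B$. The segments $p_w+(\eta/R)J_l\,\mathbf e$ lie in pairwise disjoint open boxes $O_{wl}\subset2\eta\B$. Let $o_{wl}$ be the centre of $O_{wl}$.

\emph{On $[s_i,u_i)$}, let $\sigma=0$ and
\[
b(x)=\lambda\sum_{w,l}\dist(x,O_{wl}^c)\,(o_{wl}-x).
\]

\emph{On $[u_i,t_i)$}, let $\sigma=0$. Choose smooth paths $g_{wl}$ on $[u_i,t_i]$ from $o_{wl}$ to $p_{wl}$, at distance less than $4\eta$ from $\gamma_{wl}$. Their starting points are distinct, and so are their endpoints. We can arrange that no two of them are ever at the same point at the same time. To do so, add to each path a perturbation $(t-u_i)(t_i-t)v_{wl}$, with $v_{wl}\in\R^d$ small. Two perturbed paths collide only if the difference of their vectors $v$ lies on a given smooth curve, which is a null set because $d\ge2$. Now let
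\[
b(t,x)=\sum_{w,l}\chi\big(x-g_{wl}(t)\big)\,\dot g_{wl}(t),
\]
where $\chi$ is a smooth bump function with $\chi(0)=1$. If its support is small enough, $b$ is supported in $\B$ and every $g_{wl}$ is an integral curve of $b$.

These coefficients are bounded, Lipschitz in $x$ uniformly in $t$, and zero outside $\B$. So they define a $\B$-valued diffusion $X'$.

Let $\lambda\to\infty$ along the integers, and work almost surely on $G$. Write $w=w_1\cdots w_{i-1}$ and $l=w_i$, and suppose that $X'_{t_{i-1}}\to p_w$, which is true for $i=1$. The first phase gives
\[
X'_{s_i}\to p_w+(\eta/R)(W_{s_i}-W_{t_{i-1}})\,\mathbf e\in O_{wl}.
\]
For large $\lambda$, the second phase moves $X'$ along a segment towards $o_{wl}$, at a distance from $O_{wl}^c$ that is bounded below. Hence $X'_{u_i}\to o_{wl}$. The third phase does not depend on $\lambda$, so $X'\to g_{wl}$ uniformly on $[u_i,t_i]$. In particular $X'_{t_i}\to p_{wl}$, which closes the induction on $i$.

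Thus $\limsup_\lambda\sup_t|X_t-X'_t|\le4\eta$ a.s.\ on $G$. Both processes take values in $\B$, so $\limsup_\lambda\E[\sup_t|X_t-X'_t|]\le6\eta$.
\end{proof}

\end{document}
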